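\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Er}{\mathcal{E}}

\title{\bf Exact Comparison of Memoryless Mode Detectors for Markov Jump Linear Systems with Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies discrete-time Markov jump linear systems with input delay $d\geq1$. The controller knows the present and past modes, and a memoryless finite-alphabet detector gives it a noisy report on a label of the mode under which its input will act. We determine when one detector is at least as good as another for every plant, where plants range over all system matrices, finite Markov chains and labelings. For each moment order $1\leq p<\infty$ and each delay, the worst-case ratio of the two optimal decay rates equals the value of a finite-dimensional convex program, which is semidefinite for $p=2$. This value is one if and only if the first detector never gives a larger optimal cost, and if and only if it stabilizes every plant that the second stabilizes. For $p=1$ the resulting order is Blackwell's. In mean square it is strictly weaker, because controllers can be combined with negative weights. For $p=2$ and a fixed number $m$ of inputs, the order depends on the delay. It is the less noisy order of information theory when $m=d=1$. For all $m$ and $d$, a detector that is either correct or silent dominates a given detector exactly when its probability of silence does not exceed an explicit constant, computed from at most $(m+1)^d$ labels at a time.
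\end{abstract}

\section{Introduction}

Markov jump linear systems (MJLSs) model plants that change abruptly through faults or packet losses. Their linear quadratic theory is classical when the mode is known at the moment the input acts \cite{CFM05}. An input delay takes this knowledge away. The delayed problem was solved for multiplicative noise in \cite{ZLXF15}, and a one-step delay in the mode was treated in \cite{MMB08}. For an arbitrary delay, Han, Li and Zhang obtained the finite horizon optimal controller in \cite{HLZ18} and a stabilizability criterion in \cite{HLZ19}. In their setting, all that the controller knows about the mode that will receive its input comes from the correlation with an earlier mode.

The natural remedy is to add a channel predictor or a fast fault detector. One must then choose among imperfect devices, for instance between one that always answers but sometimes errs and one that is often silent but never wrong. In \cite{CFT15} and \cite{PPOT26}, controllers were designed for a given plant and a given model of the detector. In \cite{RS19}, the value of side information was computed for a given scalar plant with independent random gains. These works do not say which of two detectors is better whatever the plant, how much can be lost by the wrong choice, or whether the answer depends on the delay.

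For unrestricted decision problems, Blackwell \cite{Bla53} proved that one experiment is better than another exactly when the second is a garbling of the first, and Le Cam \cite{LC64} gave a quantitative version. The weaker less noisy order was introduced in \cite{KM77} and characterized by $\chi^2$-divergence in \cite{MP18}. Domination by an erasure channel in that order was determined in \cite{PW17,OP22}. The closest earlier work is that of Hirche \cite{Hir26} on quantum channels. He studies signed lifts, which are unbiased maps of observables that do not increase second moments, and relates them to static estimation orders by a minimax argument. Our condition (\ref{lmi}) with $\delta=1$ is a classical instance of such a lift, and we claim no priority for that static certificate. To our knowledge, these weaker orders have not been connected with stabilizability or with delay.

In this paper, we solve the comparison problem for memoryless finite-alphabet detectors added to the model of \cite{HLZ18}. The comparison is uniform over system matrices, finite Markov chains and labelings of the modes. For every moment order $1\leq p<\infty$, we find the exact worst-case ratio of the optimal decay rates (Theorem \ref{t1}), and a necessary and sufficient condition for one detector to dominate the other (Theorem \ref{t2}). Blackwell's condition turns out to be exact for first moments and too strong in mean square. We then take $p=2$ and fix the number $m$ of inputs and the delay $d$. The order is the less noisy order for $m=d=1$, and is given by linear matrix inequalities when $md$ is large (Theorem \ref{t3}). For erasure detectors we obtain the exact threshold for every $m$ and $d$ (Theorem \ref{t4}). It depends on them only through $(m+1)^d$. Thus a detector that is better for every single-input plant with delay one can be worse for a single-input plant with delay two.

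Section 2 formulates the problems. Section 3 contains the preliminary lemmas and the main results. Two examples are worked out in Section 4, and Section 5 concludes. The longer proofs are in the appendices.

Notations: $M'$ is the transpose of $M$, and $M\leq N$ means that $N-M$ is positive semi-definite. $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a set, $\one$ is the all-ones vector, and $\E$ is expectation. $W_i$ is the $i$th row of $W$, and $\diag(W_i)$ is the diagonal matrix formed from it. Functions on a finite set are identified with column vectors.

\section{Problem Statement}

Consider the system
\begin{equation}
x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k-d),\qquad k\geq0,\label{sys}
\end{equation}
where $x(k)\in\R^n$, $u(k)\in\R^m$ and $d\geq1$. The mode $\theta(k)$ is a homogeneous Markov chain on a finite set $\Theta$ with a given initial distribution. Periodic and transient modes are allowed. Each mode has a label $\ell(\theta)\in\I=\{1,\dots,L\}$, such as the type of a fault. The case $\Theta=\I$, $\ell(\theta)=\theta$ is included. The chain, the labeling, the matrices and the delay together are called a \emph{plant}. The initial data $x(0),u(-d),\dots,u(-1)$ are deterministic and known. We write $w(k)=u(k-d)$ for the input acting at time $k$.

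A \emph{detector} is a row-stochastic matrix $W=(W_{iz})$, $i\in\I$, $z\in Z$, with $Z$ finite and no zero column. It produces reports $z(t)$, $t\geq d$. Given the whole mode path, the reports are independent and $z(t)$ has law $W_{\ell(\theta(t))}$. A control is \emph{admissible} if
\begin{equation}
w(k)=\varphi_k\big(\theta(0),\dots,\theta(k-d);\ z(d),\dots,z(k)\big),\qquad k\geq d,\label{adm}
\end{equation}
for arbitrary functions $\varphi_k$, which may depend on the initial data. The state at the issuing time $k-d$ is a function of these arguments, so state feedback is included.

Fix $1\leq p<\infty$. Let $J_N^*(W)$ be the infimum over admissible controls of
\begin{equation}
J_N=\E\Big[\sum_{k=0}^N\big(x(k)'Qx(k)+w(k)'Rw(k)\big)^{p/2}+\big(x(N+1)'Px(N+1)\big)^{p/2}\Big],\label{cost}
\end{equation}
where $Q,R,P\geq0$ may depend on the time and on the current mode. The \emph{optimal rate} $\rho_p(W)$ is the infimum of all $r>0$ such that, for all initial data, some admissible control gives
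\[
\E\big(|x(k)|^2+|w(k)|^2\big)^{p/2}=O(r^k).
\]
The plant is \emph{stabilizable with $W$} if $\rho_p(W)<1$. For $p=2$ this is exponential mean square stabilizability.

Throughout, $V=(V_{iy})$ is a second detector on the same labels, with output set $Y$. The blind detector $\emptyset$ has a single output. For $0<\varepsilon<1$, the erasure detector $\Er_\varepsilon$ reports the true label with probability $1-\varepsilon$ and the symbol $*$ otherwise.

\medskip
\textbf{Problem 1}: Find the least $\delta$ such that $\rho_p(V)\leq\delta\rho_p(W)$ for all plants, and decide when $V$ is at least as good as $W$ for all plants.

\textbf{Problem 2}: For $p=2$, decide when $V$ is at least as good as $W$ for all plants with $m$ inputs and delay $d$.

\begin{remark}
With $W=\emptyset$ and $p=2$, (\ref{adm}) and (\ref{cost}) are the information pattern and, up to a constant, the cost of \cite{HLZ18}. In general $z(k)$ is a forecast delivered $d$ steps ahead. Equivalently, it is the output of a fast but unreliable detector at the actuator, while exact information arrives $d$ steps late.
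\end{remark}

\section{Comparison of Detectors for MJLS with Input Delay}

This section solves both problems. Sufficiency is proved by converting controls from one detector to the other. Necessity is proved by building a plant from a finite decision problem on which the two detectors differ.

\subsection{Preparations}

For $f\in\R^Z$ put $\|f\|_{W,i}^p=\sum_zW_{iz}|f(z)|^p$. Let $\delta_p(V,W)$ be the infimum of all $\delta$ for which some real matrix $T\in\R^{Y\times Z}$ satisfies
\begin{equation}
T\one=\one,\qquad \|Tf\|_{V,i}^p\leq\delta\,\|f\|_{W,i}^p\quad\text{for all }i\in\I,\ f\in\R^Z.\label{def}
\end{equation}
We set $\delta_p=\infty$ if there is no such pair $(T,\delta)$. The entries of $T$ may be negative. Taking $f=\one$ shows that $\delta_p\geq1$. Taking unit vectors gives $V_{iy}|T_{yz}|^p\leq\delta$, so a finite infimum is attained. The constraints are convex in $(T,\delta)$. For $p=2$ they read
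\begin{equation}
T\one=\one,\qquad T'\diag(V_i)\,T\leq\delta\diag(W_i),\quad i\in\I,\label{lmi}
\end{equation}
and a Schur complement turns these into linear matrix inequalities.

\begin{lemma}[conversion of controls]\label{l1}
Let $(T,\delta)$ satisfy (\ref{def}), and let the control (\ref{adm}) be admissible for $W$, with trajectory $x$. Then
\begin{equation}
\tilde w(k)=\sum_{z_d,\dots,z_k}\ \prod_{t=d}^kT_{y(t)z_t}\ \varphi_k\big(\theta(0),\dots,\theta(k-d);z_d,\dots,z_k\big)\label{conv}
\end{equation}
is admissible for $V$, whose reports are denoted by $y(t)$. Its trajectory $\tilde x$ from the same initial data satisfies
\[
\E|C\tilde x(k)+D\tilde w(k)|^p\leq\delta^k\,\E|Cx(k)+Dw(k)|^p
\]
for all $k$ and all matrices $C,D$ depending on $k$ and $\theta(k)$.
\end{lemma}

\emph{Proof}. See Appendix A.

\medskip
We next introduce the finite decision problems. An \emph{$(m,d)$-test} is a finite set $\Omega$ of equally likely scenarios. Each scenario $\omega$ has a label $i_\omega\in\I$, clues $\sigma_1(\omega),\dots,\sigma_{d-1}(\omega)$ with values in finite sets, a number $a_\omega$, and a vector $b_\omega=(b_{\omega,0},\dots,b_{\omega,d-1})\in(\R^m)^d$.

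A map $\omega\mapsto(c_0(\omega),\dots,c_{d-1}(\omega))\in(\R^m)^d$ is \emph{adapted} if $c_s$ depends only on $\sigma_1,\dots,\sigma_s$. In particular, $c_0$ is constant. A \emph{strategy} for $W$ is a family of adapted maps $c(z,\cdot)$, $z\in Z$. Its error and the value of the test are
\begin{equation}
e(z,\omega)=a_\omega+b_\omega'c(z,\omega),\qquad v(W)=\min_c\frac1{|\Omega|}\sum_\omega\|e(\cdot,\omega)\|_{W,i_\omega}^p.\label{val}
\end{equation}
The minimum is attained, since this is a best approximation problem in finite dimension. The $d$ blocks of $c$ stand for the $d$ inputs that are chosen after a report is received and before the corresponding mode is revealed.

\begin{lemma}[realization of tests]\label{l2}
In each of the following cases, one plant satisfies the stated identities for all detectors $W$.
\begin{itemize}
\item[(a)] For every $(m,d)$-test there is a plant with $n=1$, $m$ inputs and delay $d$ such that $\rho_p(W)^{2d-1}=v(W)$. Moreover $J_{2d-1}^*(W)=v(W)$ when $x(0)=1$, $Q=R=0$ and $P=1$.
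\item[(b)] For every $(m,1)$-test and every $d\geq1$ there is a plant with $n=1$, $m|\Omega|^{d-1}$ inputs and delay $d$ such that $\rho_p(W)=v(W)$.
\item[(c)] Let $L\geq2$. For every $(m,1)$-test with $\nu$ scenarios there is a plant with delay one, $\Theta=\I$, $\ell(\theta)=\theta$ and independent uniform modes such that $\rho_p(W)^{\nu+1}=\kappa v(W)$. The constant $\kappa>0$ depends only on $L$ and $\nu$.
\end{itemize}
Consequently, if $v(V)>v(W)$, the corresponding class contains a plant that is stabilizable with $W$ but not with $V$.
\end{lemma}

\emph{Proof}. See Appendix B.

\begin{lemma}[separation]\label{l3}
If $0<\gamma<\delta_p(V,W)$ and $md\geq|Z|-1$, then some $(m,d)$-test has $v(V)>\gamma v(W)$.
\end{lemma}

\emph{Proof}. See Appendix C.

\medskip
When $m$ and $d$ are fixed, $V$ may be better than $W$ although (\ref{def}) has no solution with $\delta=1$. For $p=2$, the following result then replaces Lemma \ref{l1}.

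\begin{proposition}\label{p1}
Let $p=2$ and $\gamma\geq1$. Suppose that $v(V)\leq\gamma v(W)$ for every $(m,d)$-test. Then $\rho_2(V)\leq\gamma\rho_2(W)$ for every plant with $m$ inputs and delay $d$. If $\gamma=1$, these plants also satisfy $J_N^*(V)\leq J_N^*(W)$ for all horizons, weights and initial data.
\end{proposition}

\emph{Proof}. See Appendix D.

\medskip
The exponent in $(m+1)^d$ comes from iterating Helly's theorem \cite[Theorem 21.6]{Roc70}. That theorem states that a finite family of convex sets in $\R^m$ has a common point if every subfamily of at most $m+1$ sets does.

\begin{lemma}[adapted selection]\label{l4}
For each scenario of an $(m,d)$-test, let $C_\omega\subset(\R^m)^d$ be convex. A selection on $S\subset\Omega$ is an adapted map on $S$ with $c(\omega)\in C_\omega$ for all $\omega\in S$. If every $S$ with $|S|\leq(m+1)^d$ has a selection, then $\Omega$ has one.
\end{lemma}

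\emph{Proof}. For $d=1$ this is Helly's theorem. Let $d\geq2$. For nonempty $S$ with $|S|\leq(m+1)^{d-1}$, let $K_S\subset\R^m$ be the convex set of first blocks $c_0$ of selections on $S$. A union of $m+1$ such sets $S$ has at most $(m+1)^d$ elements, so any $m+1$ of the sets $K_S$ meet. Hence they all contain a common point $c_0$. Fix this point and split $\Omega$ according to $\sigma_1$. On each part, the sections of the sets $C_\omega$ at $c_0$ satisfy the hypothesis for $d-1$, with clues $\sigma_2,\dots,\sigma_{d-1}$. Induction completes the proof. \hfill$\square$

\subsection{Solution for arbitrary plants}

\begin{theorem}\label{t1}
Let $1\leq p<\infty$. If $\delta_p(V,W)<\infty$, then every plant satisfies
\begin{equation}
\rho_p(V)\leq\delta_p(V,W)\,\rho_p(W).\label{price}
\end{equation}
The constant is optimal for each delay. More precisely, for every $d\geq1$ and every $0<\gamma<\delta_p(V,W)\leq\infty$, there is a plant with $n=1$ and delay $d$ such that $\rho_p(V)>\gamma\rho_p(W)$. Its numbers of inputs and modes may depend on $V,W,p,\gamma$ and $d$.
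\end{theorem}

\emph{Proof}. Lemma \ref{l1} gives (\ref{price}). For optimality, take an $(m,1)$-test from Lemma \ref{l3}, with $m\geq|Z|-1$, and apply Lemma \ref{l2}(b). \hfill$\square$

\begin{theorem}\label{t2}
Let $1\leq p<\infty$, and fix any $m,d\geq1$ with $md\geq|Z|-1$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\delta_p(V,W)=1$.
\item[(ii)] $J_N^*(V)\leq J_N^*(W)$ for all plants, horizons, weights and initial data.
\item[(iii)] Every plant that is stabilizable with $W$ is stabilizable with $V$.
\item[(iv)] Statement (iii) holds for the plants with $n=1$, $m$ inputs and delay $d$.
\item[(v)] Statement (iii) holds for the plants, of any dimensions, with delay one, $\Theta=\I$, $\ell(\theta)=\theta$ and independent uniform modes.
\end{itemize}
For $p=1$, they hold if and only if $W=VT$ for a row-stochastic $T$, which is Blackwell's order. For $p=2$, they hold if and only if (\ref{lmi}) is feasible with $\delta=1$. For every $p$,
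\begin{equation}
\delta_1(V,W)=1\ \Longrightarrow\ \delta_p(V,W)=1\ \Longrightarrow\ \delta_2(V,W)=1.\label{chain}
\end{equation}
\end{theorem}

The same condition settles the comparison in the setting of \cite{CFT15}, where the mode is never revealed and the report selects a gain.

\begin{corollary}\label{c1}
Consider the delay-free loops $x(k+1)=(A_{\theta(k)}+B_{\theta(k)}K(z(k)))x(k)$, with $\Theta=\I$, $\ell(\theta)=\theta$ and reports at all times $k\geq0$. Then $\delta_p(V,W)=1$ if and only if every such system that some gain $K(\cdot)$ makes exponentially stable in $p$th moment under $W$ also has such a gain under $V$. One may take $\tilde K(y)=\sum_zT_{yz}K(z)$, where $T$ satisfies (\ref{def}) with $\delta=1$.
\end{corollary}

\emph{Proof of Theorem \ref{t2} and Corollary \ref{c1}}. See Appendix E.

\begin{remark}
The condition involves neither the transition probabilities nor the delay. When it holds, replacing $W$ by $V$ preserves stabilizability at every delay, so the largest tolerable delay cannot decrease. Appendix E shows that it forces $W=VT$. Thus $W$ is still a garbling of $V$, but the weights may be negative when $p>1$.
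\end{remark}

\subsection{Solution for a fixed number of inputs and a fixed delay}

In this part $p=2$. Write $V\succeq_{m,d}W$ if $J_N^*(V)\leq J_N^*(W)$ for all plants with $m$ inputs and delay $d$, and for all horizons, weights and initial data.

Recall that $V$ is \emph{less noisy} than $W$ \cite{KM77} if, for every joint law of the label and an auxiliary variable, the report of $V$ has at least as much mutual information with that variable as the report of $W$. By \cite[Theorem 1]{MP18}, this is equivalent to
\begin{equation}
\chi^2(fV\,\|\,qV)\geq\chi^2(fW\,\|\,qW)\quad\text{for all probability row vectors }f,q\text{ on }\I.\label{ln}
\end{equation}
Here $\chi^2(\mu\|\mu')=\sum_z\mu_z^2/\mu'_z-1$, with $0/0=0$.

\begin{theorem}\label{t3}
Let $p=2$. The relation $V\succeq_{m,d}W$ holds if and only if every plant with $m$ inputs and delay $d$ that is stabilizable with $W$ is stabilizable with $V$. It also holds if and only if $v(V)\leq v(W)$ for every $(m,d)$-test. Moreover:
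\begin{itemize}
\item[(a)] $V\succeq_{1,1}W$ if and only if $V$ is less noisy than $W$.
\item[(b)] If $md\geq|Z|-1$, then $V\succeq_{m,d}W$ if and only if (\ref{lmi}) is feasible with $\delta=1$.
\item[(c)] If $L=2$, or if $V$ is square and invertible, then for all $m$ and $d$ the relation $V\succeq_{m,d}W$ holds if and only if $V$ is less noisy than $W$.
\end{itemize}
\end{theorem}

\emph{Proof}. See Appendix F.

\medskip
Outside case (c), the order can change with the delay. To describe the change, define for a probability vector $\lambda$ on $\I$ and an integer $M\geq1$
\begin{equation}
H_W(\lambda)=\sum_{z}\Big(\sum_{i:\lambda_i>0}\frac{\lambda_i}{W_{iz}}\Big)^{-1},\qquad h_M(W)=\inf_{|\operatorname{supp}\lambda|\leq M}H_W(\lambda).\label{h}
\end{equation}
A term of $H_W$ is zero if $W_{iz}=0$ for some $i$ with $\lambda_i>0$. A point mass gives $H_W=1$, so $0\leq h_M\leq1$.

\begin{theorem}\label{t4}
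Let $p=2$, $m,d\geq1$ and $0<\varepsilon<1$. For every detector $W$,
\begin{equation}
\Er_\varepsilon\succeq_{m,d}W\quad\Longleftrightarrow\quad\varepsilon\leq h_{(m+1)^d}(W).\label{law}
\end{equation}
In addition, every plant with $m$ inputs and delay $d$ satisfies
\begin{equation}
\rho_2(W)\geq h_{(m+1)^d}(W)\,\rho_2(\emptyset),\label{blind}
\end{equation}
and the constant in (\ref{blind}) is optimal when $d=1$.
\end{theorem}

\emph{Proof}. See Appendix G.

\begin{remark}
In (\ref{law}), one input with delay $d$ counts as $2^d-1$ inputs with delay one. For $m=d=1$, Theorem \ref{t3}(a) reduces (\ref{law}) to the known fact that less noisy domination by an erasure channel is decided by pairs of labels \cite{PW17,OP22}. The rate $\rho_2(\emptyset)$ belongs to the problem without forecasts studied in \cite{HLZ18,HLZ19}. If $h_{(m+1)^d}(W)\rho_2(\emptyset)\geq1$, then no admissible controller, linear or not, can stabilize the plant with $W$.
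\end{remark}

\section{Numerical Examples}

\textbf{Example 1.} Let $L=2$, let $W$ report the wrong label with probability $0.1$, and let $V=\Er_{0.36}$. With the outputs of $V$ ordered as $1,2,*$, take
\[
T=\begin{bmatrix}1.125&-0.125\\-0.125&1.125\\0.5&0.5\end{bmatrix}.
\]
Then $T'\diag(V_i)T=\diag(W_i)$ for $i=1,2$, so $\delta_2(V,W)=1$. In mean square, a detector that is silent $36\%$ of the time is therefore at least as good as one that is wrong $10\%$ of the time, for every plant and every delay. No larger erasure probability will do, because $h_2(W)=0.36$. Blackwell's order would require $\varepsilon\leq\sum_z\min_iW_{iz}=0.2$.

For instance, take $x(k+1)=ax(k)+b_{\theta(k)}u(k-1)$, with independent uniform modes, $b_1=1$ and $b_2=-1$. Under $W$, the optimal rate is attained by $w(k)=K(z(k))x(k)$ with gains $(-0.8a,\,0.8a)$. The matrix $T$ converts them into $(-a,\,a,\,0)$, and $\rho_2(V)=\rho_2(W)=0.36a^2$. For first moments, $\rho_1(W)=0.2|a|$ and $\rho_1(V)=0.36|a|$. Hence the mean square order is strictly weaker than Blackwell's.

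\medskip
\textbf{Example 2.} Let $W$ report the true label with probability $\alpha$ and each other label with probability $\beta$, where $\alpha>\beta>0$. The function $H_W$ is convex and symmetric, so the infimum in (\ref{h}) is attained at a uniform vector. This gives
\[
h_M(W)=\beta\Big(L+\frac{M(\alpha-\beta)}{\beta+(M-1)\alpha}\Big),\qquad M\leq L,
\]
which is strictly decreasing in $M$. Consequently the single-input orders $\succeq_{1,d}$, $1\leq d\leq\log_2L$, are all different. Table 1 lists the thresholds for $L=4$, $\alpha=0.7$ and $\beta=0.1$.

\begin{table}[h]
\centering
\caption{Largest erasure probability for which $\Er_\varepsilon$ dominates $W$}\vspace{2mm}
\begin{tabular}{c|c|c|c}
\hline
$m=1,\ d=1$ & $m=2,\ d=1$ & $(m+1)^d\geq4$ & Blackwell's order\\
\hline
$0.55$ & $0.52$ & $28/55\approx0.5091$ & $0.40$\\
\hline
\end{tabular}
\end{table}

Thus $\Er_{0.54}$ is at least as good as $W$ for every single-input plant with delay one. For delay two, consider the test with four scenarios, carrying the four labels and the clues $\sigma_1=0,0,1,1$. Let their errors be
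\[
5.5(1-c_0-c_1),\qquad5.5c_1,\qquad5.5(c_0-c_1),\qquad5.5c_1.
\]
For each report, the attainable error vectors are exactly those with sum $5.5$. Therefore
\[
v(W)=\frac{5.5^2}{16}\cdot\frac{28}{55}=0.9625,\qquad v(\Er_{0.54})=\frac{5.5^2}{16}\cdot0.54\approx1.0209.
\]
The scalar single-input plant of Lemma \ref{l2}(a) is mean square stabilizable with $W$ but not with $\Er_{0.54}$.

\section{Conclusion}

We have compared memoryless mode detectors for MJLSs with input delay, uniformly over the plant. One convex program gives the exact worst-case ratio of optimal rates, decides dominance in cost and in stabilizability, and supplies the converted controller. In mean square and with a fixed number of inputs, the order passes from the less noisy order to a semidefinite condition as the delay grows. For erasure detectors this passage is governed by $(m+1)^d$.

The extremal plants in Theorems \ref{t1}, \ref{t3} and \ref{t4} may have more modes than labels. We have not proved these sharpness and necessity statements for the narrower class $\Theta=\I$, $\ell(\theta)=\theta$, which is covered by Theorem \ref{t2}(v) and Corollary \ref{c1}. Detectors with memory, and nonlinear controllers that never learn the mode, remain to be studied.

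\appendix

\section{Proof of Lemma \ref{l1}}

For a function $F$ of the mode path and of $z_d,\dots,z_k$, let $\mathbf TF$ be obtained by applying $T$ in each report variable, as in (\ref{conv}). Since $T\one=\one$, including a variable on which $F$ does not depend has no effect. Hence $\tilde w(k)=\mathbf Tw(k)$ is admissible, and the initial data are unchanged. For a fixed mode path, (\ref{sys}) is linear and its coefficients do not involve the reports. By induction, $\tilde x(k)=\mathbf Tx(k)$.

Given the mode path, the reports are independent. For scalar $F$, applying (\ref{def}) to one variable at a time gives
\begin{equation}
\E\big[|\mathbf TF|^p\,\big|\,\theta\big]\leq\delta^k\,\E\big[|F|^p\,\big|\,\theta\big],\label{tens}
\end{equation}
because there are at most $k$ variables and $\delta\geq1$.

For vector-valued $F$ we use the averaging argument of Marcinkiewicz and Zygmund \cite{MZ39}. Apply (\ref{tens}) to $g'F$ and average over a standard Gaussian vector $g$. The average of $|g'\xi|^p$ is a fixed positive multiple of $|\xi|^p$, so (\ref{tens}) holds for vectors as well. Now take $F=Cx(k)+Dw(k)$ and average over the mode path. \hfill$\square$

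\section{Proof of Lemma \ref{l2}}

Let $\omega_0,\omega_1,\dots$ be independent uniform scenarios, and let $c$ be an optimal strategy for $W$.

(a) Put $\tau=2d-1$ and $t_j=j\tau+d$. The mode at time $0$ is a fixed idle state. Round $j\geq0$ occupies the times $j\tau+1,\dots,(j+1)\tau$, with
\begin{align*}
\theta(j\tau+s)&=(\text{clue};\sigma_1(\omega_j),\dots,\sigma_s(\omega_j)),&&1\leq s\leq d-1,\\
\theta(t_j+s)&=(\text{act};s,\omega_j),&&0\leq s\leq d-1.
\end{align*}
Each mode retains all earlier information about the current scenario, so $\theta$ is a finite homogeneous Markov chain. The mode $(\text{act};0,\omega)$ has label $i_\omega$ and $A=a_\omega$, and all other modes have label $1$ and $A=1$. The mode $(\text{act};s,\omega)$ has $B=b_{\omega,s}'$, and all other modes have $B=0$. With $\xi_j=x(j\tau+1)$ we get $\xi_0=x(0)$ and
\[
\xi_{j+1}=a_{\omega_j}\xi_j+\sum_{s=0}^{d-1}b_{\omega_j,s}'w(t_j+s).
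\]

Let $\mathcal H_j$ be generated by $\omega_0,\dots,\omega_{j-1}$ and by all reports up to time $(j+1)\tau$ except $z(t_j)$. Then $\xi_j$ is $\mathcal H_j$-measurable, and $(\omega_j,z(t_j))$ is independent of $\mathcal H_j$. Given $\mathcal H_j$, the input $w(t_j+s)$ depends only on $z(t_j)$ and the first $s$ clues of $\omega_j$. Dividing by $\xi_j$ when it is nonzero, we obtain from (\ref{val})
\[
\E\big[|\xi_{j+1}|^p\,\big|\,\mathcal H_j\big]\geq v(W)|\xi_j|^p.
\]
Equality holds for the admissible control $w(t_j+s)=\xi_jc_s(z(t_j),\omega_j)$, with the remaining free inputs set to zero. Under this control, the states and free inputs in round $j$ are bounded by a constant times $|\xi_j|$. This proves the formula for the rate. The formula for the cost follows from $x(2d)=\xi_1$.

(b) Let $\theta(k)$ consist of $\min(k,d)$ and the scenarios $\omega_t$ with $\max(0,k-d+1)\leq t\leq k$. Its label is $i_{\omega_k}$. An input is a table of vectors in $\R^m$ indexed by $\Omega^{d-1}$. Put $x(k+1)=x(k)$ for $k<d$, and
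\[
x(k+1)=a_{\omega_k}x(k)+b_{\omega_k}'\,w(k)[\omega_{k-d+1},\dots,\omega_{k-1}],\qquad k\geq d.
\]
Given all scenarios and reports before time $k$, the state $x(k)$ is fixed and the selected entry is a function of $z(k)$. Hence $\E|x(k+1)|^p\geq v(W)\E|x(k)|^p$ for $k\geq d$.

For the reverse bound, the controller computes, for each index of the table, the value that $x(k)$ would have if that index were the true one. It can do so because it knows $\omega_0,\dots,\omega_{k-d}$ and its own earlier inputs. It fills the entry with $c(z(k))$ times this value, which gives equality. Each hypothetical state is $x(k-d+1)$ times a product of $d-1$ bounded factors, so $|w(k)|$ is at most a constant times $|x(k-d+1)|$. Thus $\rho_p(W)=v(W)$.

(c) Identify $\Omega$ with $\{1,\dots,\nu\}$. Let $\bar a_i\in\R^\nu$ and $\bar B_i\in\R^{\nu\times m}$ have $\omega$th rows $a_\omega$ and $b_\omega'$ if $i_\omega=i$, and zero rows otherwise. Let $G_j(1)$ be the projection of $\R^\nu$ onto coordinate $j$, and let $G_j(i)=I-G_j(1)$ for $i\neq1$. The state consists of $\xi\in\R$ and $\zeta_1,\dots,\zeta_\nu\in\R^\nu$, with
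\begin{align*}
\zeta_1(k+1)&=\bar a_{\theta(k)}\xi(k)+\bar B_{\theta(k)}w(k),\\
\zeta_{j+1}(k+1)&=G_j(\theta(k))\zeta_j(k),\qquad1\leq j<\nu,\\
\xi(k+1)&=\one'G_\nu(\theta(k))\zeta_\nu(k).
\end{align*}
Coordinate $j$ of $\zeta_1(k+1)$ reaches $\xi(k+\nu+1)$ exactly when $\theta(k+j)$ is the only one of $\theta(k+1),\dots,\theta(k+\nu)$ that equals $1$. These $\nu$ events are disjoint and independent of $\zeta_1(k+1)$. Each has probability $\kappa_0=L^{-1}(1-1/L)^{\nu-1}$. For $k\geq1$, conditioning on all modes and reports before time $k$ gives
\begin{equation}
\E|\xi(k+\nu+1)|^p=\kappa_0\sum_{j=1}^\nu\E|\zeta_{1,j}(k+1)|^p\geq\frac{\kappa_0\nu}{L}\,v(W)\,\E|\xi(k)|^p.\label{pure}
\end{equation}
Equality holds for $w(k)=c(z(k))\xi(k)$. Under this control, after finitely many steps, all other variables are bounded by constants times recent values of $|\xi|$. The initial value $\zeta_\nu(0)=\one$ gives $\E|\xi(1)|^p>0$ under every control. This proves (c), with $\kappa=\kappa_0\nu/L$.

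Finally, multiplying all $a_\omega$ and $b_\omega$ by $s>0$ multiplies every value by $s^p$. If $v(V)>v(W)$, we can choose $s$ so that $\rho_p(W)<1<\rho_p(V)$. \hfill$\square$

\section{Proof of Lemma \ref{l3}}

The argument follows the minimax pattern used in the comparison of experiments \cite{Bla53,LC64,Hir26}. We need the following fact \cite[Theorem 21.1]{Roc70}.

\begin{quote}
(F) If finitely many real convex functions on an affine space have maximum at least $\eta$ at every point, then some convex combination of them is at least $\eta$ at every point.
\end{quote}

On the affine space $\mathcal T=\{T:T\one=\one\}$, define the convex functions
\[
\phi_{i,f}(T)=\|Tf\|_{V,i}^p-\gamma\|f\|_{W,i}^p.
\]
Since $\gamma<\delta_p$, at each $T\in\mathcal T$ one of them is positive. Let $\phi_0$ be the sum of $\phi_{i,f}$ over all labels $i$ and all coordinate vectors $f$. As $V$ has no zero column, $\phi_0(T)\to\infty$ when $|T|\to\infty$. The compact set $\{\phi_0\leq0\}$ is therefore covered by finitely many of the open sets $\{\phi_{i,f}>0\}$. The maximum of $\phi_0$ and these finitely many functions has a positive minimum $\eta$ on $\mathcal T$.

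Apply (F), and absorb the coefficients into the functions $f$ by homogeneity. We obtain a finite family $(i_\omega,f_\omega)$ with
\begin{equation}
\sum_\omega\|Tf_\omega\|_{V,i_\omega}^p\geq\gamma\sum_\omega\|f_\omega\|_{W,i_\omega}^p+\eta\qquad\text{for all }T\in\mathcal T.\label{sep}
\end{equation}

Fix $z_0\in Z$. Define a test with constant clues by $a_\omega=f_\omega(z_0)$ and $b_\omega=(f_\omega(z)-f_\omega(z_0))_{z\neq z_0}$, padded with zeros to length $md$. Under $W$, let $c(z_0)=0$, and let $c(z)$ be the coordinate vector of $z$ otherwise. This strategy has error $f_\omega(z)$. Under $V$, any strategy $c(y)$ defines a matrix $T\in\mathcal T$ through $T_{yz}=c(y)_z$ for $z\neq z_0$, and its error is $(Tf_\omega)(y)$. Hence (\ref{sep}) yields $v(V)\geq\gamma v(W)+\eta/|\Omega|$. \hfill$\square$

\section{Proof of Proposition \ref{p1}}

For $N<d$ the cost does not depend on the control, so let $N\geq d$. Write $J_N=\sum_{k=0}^{N+1}\E g_k$, where $g_k$ is the quadratic term at time $k$. Allow each of the reports with index $d,\dots,N$ to come from either detector. We replace them one at a time.

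\emph{Claim.} Suppose that report $t$ comes from $W$, and that an admissible control is given. If report $t$ is produced by $V$ instead, there is an admissible control with the same $w(k)$ for $k<t$, and with $\sum_{k\geq t}\E g_k$ at most $\gamma$ times its former value.

Let $\Xi$ consist of $\theta(0),\dots,\theta(N+1)$ and all reports except report $t$. Its law is not affected by the replacement. Given $\Xi$, report $t$ has law $W_i$ before the replacement and $V_i$ after it, where $i=\ell(\theta(t))$. Let $\Xi_k$ be the part of $\Xi$ available to $w(k)$. Put
\[
U=(w(t),\dots,w(t+d-1)),
\]
with $w(k)=0$ for $k>N$. For fixed $\Xi$, we regard all states and inputs as functions of $z=z(t)$.

First we simplify the later inputs. For $t+d\leq k\leq N$, the data $\Xi_k$ determine the label $i$ and both functions $z\mapsto U$ and $z\mapsto w(k)$. Project the entries of $w(k)$ orthogonally, in $L^2(W_i)$, onto the span of $\one$ and the entries of $U$. The projection has the form $\alpha_k+K_kU$. We choose the coefficients of least norm, so that they are functions of $\Xi_k$. Replace the later inputs by
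\begin{equation}
w(k)=\alpha_k+K_kU,\qquad t+d\leq k\leq N.\label{late}
\end{equation}
For fixed $\Xi$, each state is affine in $U$ and the later inputs, with coefficients independent of $z$. Thus every state is replaced by its projection as well, and no $\E[g_k\,|\,\Xi]$ increases.

Now keep the functions $\alpha_k,K_k$ fixed and regard $U$ as free. Under (\ref{late}),
\[
\sum_{k\geq t}g_k=|\bar a(\Xi)+\bar B(\Xi)U|^2
\]
for some vector $\bar a$ and matrix $\bar B$. Fix a value of $\Xi_t$ that has positive probability. Form an $(m,d)$-test whose scenarios are the pairs consisting of a possible value of $\Xi$ given $\Xi_t$ and a row index of $\bar B$. The label is $\ell(\theta(t))$, and the clues are $\sigma_s=\Xi_{t+s}$. The coefficients are the chosen row of $(\bar a,\bar B)$, multiplied by $(|\Omega|\,\mathrm P(\Xi\,|\,\Xi_t))^{1/2}$.

The strategies of this test are exactly the admissible choices of $U$, and its objective is $\E[\sum_{k\geq t}g_k\,|\,\Xi_t]$. By hypothesis, some strategy for $V$ costs at most $\gamma$ times as much as the given one. Use it for $U$, and use (\ref{late}) afterwards. Doing so for every value of $\Xi_t$ proves the claim.

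Apply the claim for $t=d,\dots,N$. After step $t$, divide the weights at all times $k\geq t$ by $\gamma$, so that the total cost does not increase. The weight at time $k$ is divided at most $k$ times. For any control under $W$ we therefore obtain a control under $V$ with
\begin{equation}
\sum_{k=0}^{N+1}\gamma^{-k}\,\E g_k^V\leq\sum_{k=0}^{N+1}\E g_k^W,\label{disc}
\end{equation}
where the original weights are used on both sides. For $\gamma=1$ this is the cost inequality.

For the rate, let $r>\rho_2(W)$ and fix the initial data. Some control under $W$ has
\[
C=\sum_{k\geq0}r^{-k}\,\E\big(|x(k)|^2+|w(k)|^2\big)<\infty.
\]
By (\ref{disc}), for each $N$ some control under $V$ satisfies $\sum_{k\leq N}(\gamma r)^{-k}\E(|x(k)|^2+|w(k)|^2)\leq C$. Each $\varphi_k$ has finitely many arguments of positive probability, and its values there are bounded uniformly in $N\geq k$. A diagonal subsequence converges to one admissible control that satisfies the bound for all $N$. Hence $\rho_2(V)\leq\gamma r$. Letting $r\downarrow\rho_2(W)$ completes the proof. \hfill$\square$

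\section{Proof of Theorem \ref{t2} and Corollary \ref{c1}}

Lemma \ref{l1} shows that (i) implies (ii) and (iii). Statement (iii) contains (iv) and (v).

Conversely, suppose that $\delta_p>1$. Lemma \ref{l3} with $\gamma=1$ gives an $(m,d)$-test with $v(V)>v(W)$. By Lemma \ref{l2}(a), both (ii) and (iv) fail. We must have $L\geq2$, because for $L=1$ the matrix $T=\one W_1$ satisfies (\ref{def}) with $\delta=1$ by Jensen's inequality. Lemma \ref{l3}, applied with delay one and enough inputs, and Lemma \ref{l2}(c) then show that (v) fails. The five statements are thus equivalent.

If $W=VT$ with $T$ row-stochastic, Jensen's inequality gives (\ref{def}) with $\delta=1$ for every $p$. Conversely, let (\ref{def}) hold with $p=\delta=1$. Coordinate vectors give $\sum_yV_{iy}|T_{yz}|\leq W_{iz}$. Summing over $z$ and using $\sum_z|T_{yz}|\geq\sum_zT_{yz}=1$, we see that all these inequalities are equalities. Since $V$ has no zero column, $T$ is nonnegative, and $VT=W$.

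Next let (\ref{def}) hold with $\delta=1$ and $p>1$. The function
\[
s\longmapsto\|\one+sf\|_{W,i}^p-\|\one+sTf\|_{V,i}^p
\]
is nonnegative, vanishes at $s=0$, and is smooth near $0$. Its first derivative at $0$ is zero, which gives $W=VT$. Its second derivative is nonnegative, which gives (\ref{lmi}) with $\delta=1$. This proves (\ref{chain}) and the theorem.

For the corollary, let $T$ satisfy (\ref{def}) with $\delta=1$, and let $\mathbf T$ act on all reports from time $0$. The state $x(k)$ does not depend on $z(k)$. Applying $T$ to the function $z\mapsto A_\theta+B_\theta K(z)$ gives $y\mapsto A_\theta+B_\theta\tilde K(y)$. By induction, the state under $\tilde K$ is $\mathbf Tx(k)$, and (\ref{tens}) proves sufficiency.

If $\delta_p>1$, take the system of Lemma \ref{l2}(c), scaled so that $\kappa v(W)<1<\kappa v(V)$. Under $W$ it is stabilized by the gain $w(k)=c(z(k))\xi(k)$. Inequality (\ref{pure}) holds whenever $w(k)$ depends only on the earlier modes and on the reports up to time $k$. In particular it holds for every gain under $V$, so no such gain is stabilizing. \hfill$\square$

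\section{Proof of Theorem \ref{t3}}

If $v(V)\leq v(W)$ for all $(m,d)$-tests, Proposition \ref{p1} gives the statements on cost and on stabilizability. If the inequality fails for some test, Lemma \ref{l2}(a) refutes both. This proves the equivalences. Part (b) now follows from Lemma \ref{l1} and Lemma \ref{l3}.

(a) For a $(1,1)$-test, define the row vectors $q$ and $f$ by $q_i=\sum_{\omega:i_\omega=i}b_\omega^2$ and $f_i=\sum_{\omega:i_\omega=i}a_\omega b_\omega$. Completing the square for each report gives
\[
|\Omega|\,v(W)=\sum_\omega a_\omega^2-\Gamma_W(f,q),\qquad\Gamma_W(f,q)=\sum_z\frac{(fW)_z^2}{(qW)_z}.
\]
Every pair $(f,q)$ with $q$ strictly positive arises from a test. For any pair that arises, $q_i=0$ implies $f_i=0$, and so $\Gamma_W(f,q+s\one')\to\Gamma_W(f,q)$ as $s\downarrow0$. Hence $V\succeq_{1,1}W$ is equivalent to
\begin{equation}
\Gamma_V(f,q)\geq\Gamma_W(f,q)\quad\text{for all }f\text{ and all strictly positive }q.\label{gam}
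\end{equation}
The difference $\Gamma_V-\Gamma_W$ does not change when a multiple of $q$ is added to $f$. Its sign does not change when $f$ or $q$ is multiplied by a positive number. It therefore suffices to check (\ref{gam}) for probability vectors, for which $\Gamma_W(f,q)=1+\chi^2(fW\|qW)$. Vectors $q$ with zero entries are covered by taking limits, possibly infinite. So (\ref{gam}) is equivalent to (\ref{ln}).

(c) A $(1,1)$-test becomes an $(m,d)$-test after padding with zeros. Thus $V\succeq_{m,d}W$ implies that $V$ is less noisy than $W$. For the converse, it suffices by Lemma \ref{l1} to deduce $\delta_2(V,W)=1$ from (\ref{gam}).

Let $L=2$, and consider a test with delay one and any number of inputs. Up to a constant and the factor $1/|\Omega|$, its objective is
\[
\sum_{i,z}W_{iz}\big(c(z)'M_ic(z)+2F_i'c(z)\big),\qquad M_i=\sum_{\omega:i_\omega=i}b_\omega b_\omega',\quad F_i=\sum_{\omega:i_\omega=i}a_\omega b_\omega.
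\]
The two positive semi-definite matrices $M_1,M_2$ can be diagonalized by one congruence. After this change of input coordinates, the objective is a sum of objectives of $(1,1)$-tests, up to a constant independent of the detector. Hence $v(V)\leq v(W)$, and Lemma \ref{l3} gives $\delta_2=1$.

Let $V$ be invertible, and put $T=V^{-1}W$. Then $T\one=\one$, and (\ref{gam}) says that
\[
T\diag(qW)^{-1}T'\leq\diag(qV)^{-1}.
\]
Equivalently, the matrix $\diag(qV)^{1/2}\,T\diag(qW)^{-1/2}$ has operator norm at most one. This in turn is equivalent to $T'\diag(qV)T\leq\diag(qW)$. Letting $q$ tend to the $i$th coordinate vector gives (\ref{lmi}) with $\delta=1$. \hfill$\square$

\section{Proof of Theorem \ref{t4}}

Put $M=(m+1)^d$ and $h=h_M(W)$.

\medskip
(i) \emph{Sufficiency and the bound (\ref{blind}).} If $h=0$ there is nothing to prove, so let $h>0$. For $\pi\in\R^Z$ put $\chi_i(\pi)=\sum_{z:W_{iz}>0}\pi_z^2/W_{iz}$. Define the convex sets
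\[
\Pi_i=\Big\{\pi\in\R^Z:\ \sum_z\pi_z=1,\ \ \pi_z=0\text{ if }W_{iz}=0,\ \ \chi_i(\pi)\leq1/h\Big\}.
\]

We first show that any $M$ of them meet. Let $S\subset\I$ be nonempty with $|S|\leq M$, and let $Z_S$ be the set of $z$ such that $W_{iz}>0$ for all $i\in S$. For a probability vector $\lambda$ with support exactly $S$,
\[
\sum_{z\in Z_S}\Big(\sum_{i\in S}\frac{\lambda_i}{W_{iz}}\Big)^{-1}=H_W(\lambda)\geq h.
\]
So $Z_S$ is nonempty. By continuity, the sum on the left is at least $h$ for every probability vector $\lambda$ on $S$. By the Cauchy--Schwarz inequality, its reciprocal is the minimum of $\sum_i\lambda_i\chi_i(\pi)$ over the vectors $\pi$ supported on $Z_S$ with sum one. Fact (F) of Appendix C now gives $\min_\pi\max_{i\in S}\chi_i(\pi)\leq1/h$ over the same vectors. The minimum is attained by coercivity, and a minimizer lies in $\bigcap_{i\in S}\Pi_i$.

Take any $(m,d)$-test, with an optimal strategy $c$ for $W$ and error $e$. Put
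\[
C_\omega=\Big\{\sum_z\pi_zc(z,\omega):\ \pi\in\Pi_{i_\omega}\Big\}.
\]
For any set of at most $M$ scenarios, choose $\pi$ common to their sets $\Pi_{i_\omega}$. Then $\omega\mapsto\sum_z\pi_zc(z,\omega)$ is a selection on that set. By Lemma \ref{l4}, there is an adapted map on all of $\Omega$ of the form
\[
\bar c(\omega)=\sum_z\pi_z^\omega c(z,\omega),\qquad\pi^\omega\in\Pi_{i_\omega}.
\]
Its error is $\bar e(\omega)=\sum_z\pi_z^\omega e(z,\omega)$. By Cauchy--Schwarz, $\bar e(\omega)^2\leq h^{-1}\|e(\cdot,\omega)\|_{W,i_\omega}^2$. Thus $v(\emptyset)\leq v(W)/h$ for every $(m,d)$-test, and Proposition \ref{p1} gives (\ref{blind}).

Now let $\varepsilon\leq h$. Under $\Er_\varepsilon$, use $\bar c(\omega)$ when the report is $*$. When the report is the label $j$, use the adapted map
\[
\frac1{1-\varepsilon}\Big(\sum_zW_{jz}c(z,\omega)-\varepsilon\bar c(\omega)\Big).
\]
Fix $\omega$ and put $i=i_\omega$. Let $\mu$ and $s^2$ be the mean and variance of $e(\cdot,\omega)$ under $W_i$, and let
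\[
\Delta=\bar e(\omega)-\mu=\sum_z(\pi_z^\omega-W_{iz})\big(e(z,\omega)-\mu\big).
\]
By Cauchy--Schwarz,
\[
\Delta^2\leq(\chi_i(\pi^\omega)-1)s^2\leq\frac{1-\varepsilon}{\varepsilon}\,s^2.
\]
In scenario $\omega$, the mean square error of the new strategy is therefore
\[
\varepsilon(\mu+\Delta)^2+(1-\varepsilon)\Big(\mu-\frac{\varepsilon\Delta}{1-\varepsilon}\Big)^2=\mu^2+\frac{\varepsilon}{1-\varepsilon}\Delta^2\leq\mu^2+s^2=\|e(\cdot,\omega)\|_{W,i}^2.
\]
Hence $v(\Er_\varepsilon)\leq v(W)$ for every $(m,d)$-test, and Theorem \ref{t3} gives $\Er_\varepsilon\succeq_{m,d}W$.

\medskip
(ii) \emph{Necessity and optimality.} Let $\lambda$ have support of size $\nu\leq M$. We construct an $(m,d)$-test such that
\begin{equation}
v(\widetilde W)=H_{\widetilde W}(\lambda)/\nu\quad\text{for every detector }\widetilde W.\label{exact}
\end{equation}
The scenarios are the integers $0,\dots,\nu-1$, and they carry the distinct labels in the support of $\lambda$. Write each of them with $d$ digits in base $m+1$, the most significant digit first. The clue $\sigma_s$ is the $s$th digit.

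For $\omega\neq0$, suppose that the last nonzero digit is in position $s+1$ and has value $l\in\{1,\dots,m\}$. The \emph{parent} of $\omega$ is obtained by setting that digit to zero. It is a smaller integer, so the parent relation is a tree on the scenarios with root $0$. For an adapted map $c$, let $t_\omega$ be the $l$th coordinate of $c_s(\omega)$, and put $t_0=0$.

A scenario and its parent share their first $s$ digits, so $t_\omega$ is also a coordinate of $c$ at the parent. We can therefore choose $a_\omega$ and $b_\omega$ so that the errors of every adapted map satisfy
\[
\sqrt{\lambda_{i_\omega}}\;e_\omega=1_{\{\omega=0\}}+t_\omega-\sum_{\omega'\text{ child of }\omega}t_{\omega'}.
\]
The position $s+1$, the first $s$ digits and the value $l$ determine $\omega$. Hence the numbers $t_\omega$, $\omega\neq0$, are distinct free coordinates of an adapted map. The signed incidence vectors of the edges of a tree span all vectors with sum zero. So the attainable error vectors form exactly the hyperplane $\sum_\omega\sqrt{\lambda_{i_\omega}}\,e_\omega=1$.

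On this hyperplane, the minimum of $\sum_\omega\widetilde W_{i_\omega z}e_\omega^2$ is $(\sum_\omega\lambda_{i_\omega}/\widetilde W_{i_\omega z})^{-1}$. It is zero if one of the weights vanishes. Summing over the reports $z$ gives (\ref{exact}).

If $\varepsilon>h$, choose $\lambda$ with $H_W(\lambda)<\varepsilon$. Since $\varepsilon<1$, we have $\nu\geq2$. Every column of $\Er_\varepsilon$ other than $*$ then has a zero in the support of $\lambda$, so $H_{\Er_\varepsilon}(\lambda)=\varepsilon$. By (\ref{exact}), $v(\Er_\varepsilon)>v(W)$, and by Theorem \ref{t3} the relation $\Er_\varepsilon\succeq_{m,d}W$ fails. This proves (\ref{law}).

Finally, $H_\emptyset(\lambda)=1$. For $d=1$, Lemma \ref{l2}(a) and (\ref{exact}) give a plant with $m$ inputs such that $\rho_2(W)/\rho_2(\emptyset)=H_W(\lambda)$. Taking the infimum over $\lambda$ shows that the constant in (\ref{blind}) cannot be increased. \hfill$\square$

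\end{document}
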